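# Computing One Digit of the Nearest Correlation Matrix Is P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the nearest correlation matrix be obtained from an explicit formula, or from an iteration that is certain to stop after a few steps? We show that, unless P = NC, no method that runs in polylogarithmic parallel time on polynomially many processors can obtain it. Computing a single element of the solution in the Frobenius norm, with absolute error 1/2, is P-complete under NC reductions. For each fixed $\delta>0$ this remains true when the given $n\times n$ matrix has unit diagonal, elements in $[-1,1]$, exactly one negative eigenvalue and rank at most $n^\delta$. The proof simulates a Boolean circuit by a semidefinite program of polynomial size in which errors add along the computation instead of multiplying. We deduce that projection onto the positive semidefinite cone with elementwise weights is P-hard, and that so is approximating the Goemans–Williamson bound of an unweighted graph on $N$ vertices to within $N^{1-\delta}$. All the results concern the asymptotic worst case.

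**Key words.** correlation matrix, nearness problem, P-completeness, parallel complexity, semidefinite programming, sum of squares, expander code

**AMS subject classifications.** 65F30, 68Q17, 90C22

## 1 Introduction

The correlation matrices of order $n$ are the Gram matrices of $n$ unit vectors. We call a symmetric matrix an *approximate correlation matrix* if it has unit diagonal and elements in $[-1,1]$. Such matrices arise when correlations between stocks are estimated one pair at a time from incomplete records. Higham [13] proposed to repair them by solving

$$\gamma(A)=\min\{\,\|A-X\|_F : X\text{ is a correlation matrix}\,\}, \tag{1.1}$$

and he computed the unique minimizer by alternating projections with Dykstra's correction.

Four observations in [13] motivate this work. No explicit solution of (1.1) is apparent. Projection onto the positive semidefinite cone has a closed formula when the norm is weighted by a congruence, but none is known for elementwise weights. Alternating projections converge slowly. Finally, each iteration is cheaper when $A$ has low rank or few nonpositive eigenvalues.

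Faster iterations have since been found. They include the quadratically convergent Newton method of Qi and Sun [22], its preconditioned form [5], and Anderson acceleration [14]; see [21] for a recent survey. Newton's method usually stops after very few steps. One might therefore hope for a method that always needs only a power of $\log n$ spectral decompositions and linear solves, at least for matrices with the favourable spectra just described. Our purpose is to show that such a method would parallelize every polynomial time computation.

We recall the terminology from [11]. P is the class of problems solvable in polynomial time. NC is the class solvable in polylogarithmic time on polynomially many processors. A problem is *P-hard* if every problem in P reduces to it by an NC computation, and *P-complete* if it is also solvable in polynomial time. It is widely believed, but not proved, that P $\ne$ NC.

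A *circuit* is a list of $t\ge2$ gates, each of which is a constant bit or the NAND of two earlier gates. We write $b_i^*$ for the value of gate $i$ and put

$$\zeta=(-1)^{b_t^*}.$$

Finding $\zeta$ is the standard P-complete problem.

**Theorem 1.1** *Fix $\delta\in(0,1)$. There is an NC algorithm that constructs from a circuit an approximate correlation matrix $A$, of order $n$ polynomial in $t$, with rational elements of $O(\log n)$ bits and $a_{12}=0$, such that*

(a) *$A$ has exactly one negative eigenvalue;*

(b) *$\operatorname{rank}(A)\le n^\delta$;*

(c) *some correlation matrix differs from $A$ by at most $\delta$ in every element;*

(d) *the nearest correlation matrix $X$ satisfies $|x_{12}-\zeta|\le\delta$.*

*Hence computing $x_{12}$ with any fixed positive absolute error less than 1 is P-complete, even for approximate correlation matrices satisfying* (a)–(c).

Condition (a) is best possible, since $X=A$ when there is no negative eigenvalue. Solvability in polynomial time is known: the ellipsoid method [12] finds a correlation matrix $Y$ with $\|A-Y\|_F^2\le\gamma(A)^2+\epsilon^2$, and then $\|Y-X\|_F\le\epsilon$.

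Linear programming has long been known to be P-hard [7], and so is approximating its optimum [23]. These reductions rely on the constraints being satisfied exactly, or nearly so, because an error can double at each gate. Problem (1.1) has no such sensitivity. Its solution is a nonexpansive function of $A$, its data are bounded, and we ask for only one digit. We therefore need a simulation that tolerates inverse polynomial errors everywhere.

The closest earlier work that we know is that of Goldwasser, Kalai and Rothblum [10] on interactive proofs, and that of Kalai, Raz and Regev [18], who obtain hardness of approximation for linear programs from no-signalling proofs by reductions of quasipolynomial size. Both rest on protecting a computation by encoding it with low degree polynomials. We take from them the idea of encoding the computation, but use none of their results.

Our encoding combines an expander code [24], [25] with walks on an expander [1], as in the construction of small-bias spaces from codes and walks by Naor and Naor [20]. That the distance of an expander code has a sum of squares proof was observed and exploited by Jeronimo, Srivastava and Tulsiani [17]. The new steps are a sum of squares certificate of polynomial size for the correctness of an entire computation (Theorem 2.2), and its embedding in a matrix with one negative eigenvalue.

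Section 2 proves Theorem 1.1. Section 3 draws consequences for weighted projections, for iterative methods and for semidefinite programming, and Section 4 discusses the limits of the results.

## 2 Theory

We write $Y\ge0$ if the symmetric matrix $Y$ is positive semidefinite, and $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$. The matrix of ones of order $j$ is $J_j$, the coordinate vectors are $e_i$, and $|v|$ is the Euclidean norm of a vector.

### 2.1 Sums of Squares

Every real function on $\mathbb F_2^t$ is a unique linear combination of the characters $\chi_\alpha(b)=(-1)^{\alpha\cdot b}$, $\alpha\in\mathbb F_2^t$. A bit that appears in a real expression is read as the number 0 or 1.

For a set $\mathcal F\subset\mathbb F_2^t$ containing 0, let $V(\mathcal F)$ be the span of the $\chi_\alpha$ with $\alpha\in\mathcal F$. Let $\Sigma(\mathcal F)$ be the convex cone of sums of squares of functions in $V(\mathcal F)$; such cones are studied in [8]. We write $2\mathcal F=\mathcal F+\mathcal F$, and so on. We use four elementary rules.

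1. A product of members of $\Sigma(\mathcal F)$ and $\Sigma(\mathcal G)$ lies in $\Sigma(\mathcal F+\mathcal G)$.
2. A positive semidefinite quadratic form in functions from $V(\mathcal F)$ lies in $\Sigma(\mathcal F)$.
3. If $\mathcal F$ contains the span of $\alpha_1,\dots,\alpha_j$, then every function of the bits $\alpha_1\cdot b,\dots,\alpha_j\cdot b$ lies in $V(\mathcal F)$. If the function is nonnegative on $\mathbb F_2^t$ then it lies in $\Sigma(\mathcal F)$, because its square root depends on the same bits.
4. $\Sigma(\mathcal F)$ is invariant under translations $b\mapsto b+b^*$, which only change the signs of characters.

The first result approximates the indicator function of $b=0$, and certifies the approximation using few characters. Here and below $1/\epsilon$ is a positive integer, given in unary.

**Lemma 2.1** *Given $t$ and $\epsilon$, one can construct in NC a set $\mathcal G\ni0$, of size polynomial in $t/\epsilon$, for which there is a function $\Psi$ with $\Psi(0)=1$ and*

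$$\Psi,\quad 1-\Psi,\quad \epsilon-b_a\Psi\ \in\ \Sigma(\mathcal G),\qquad a=1\colon t.$$

**Proof.** *The code.* The Margulis–Gabber–Galil graph is an explicit 8-regular multigraph on $M=t^2$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [15, Thm. 8.2]. A fixed power of it has constant degree $\Delta$ and a symmetric stochastic matrix $T$ with

$$\|T-J_M/M\|_2\le\lambda:=1/150.$$

Regard it as a directed multigraph with $\Delta T_{uw}$ arcs from $u$ to $w$. By the Gilbert–Varshamov bound there is a binary linear code of length $\Delta$, dimension at least $3\Delta/4$ and minimum distance at least $\Delta/30$. Fix one.

Consider the assignments of bits to arcs for which, at every vertex, the outgoing bits and the incoming bits each form a word of this code, in some fixed order. They form a linear space of dimension at least $M\Delta-2M\Delta/4\ge t$. Hence there is a linear map $b\mapsto c(b)$ from $\mathbb F_2^t$ into this space such that each $b_a$ is the bit of $c(b)$ on some fixed arc. The map can be found in NC by linear algebra over $\mathbb F_2$ [19].

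Each arc now carries a linear form in $b$. Put $\theta=1+\lambda^2-1/100<1$, and choose an integer $\ell\ge1$ with $M\theta^\ell\le\epsilon$ and $\ell=O(\log(t/\epsilon))$. For each walk of $\ell$ steps, take the span of the forms on all arcs that enter or leave a vertex of the walk. Let $\mathcal W$ be the union of these spans and let $\mathcal G=3\mathcal W$. Then

$$|\mathcal W|\le M\Delta^\ell\,4^{\Delta(\ell+1)},$$

which is polynomial in $t/\epsilon$, and both sets can be listed in NC.

*The distance of the code.* Let $y_u(b)$ be 1 if $c(b)$ is nonzero on some arc entering or leaving $u$, and 0 otherwise. Write $\operatorname{av}$ for the average over vertices and put $s=\operatorname{av}(y)\in\Sigma(\mathcal W)$. Let $\omega(b)$ be the proportion of arcs on which $c(b)$ is nonzero. The three functions

$$\omega-s/60,\qquad \operatorname{av}(y\cdot Ty)-\omega,\qquad s^2+\lambda s-\operatorname{av}(y\cdot Ty)$$

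lie in $\Sigma(\mathcal W)$. For the first, the outgoing and incoming bits at $u$ sum to at least $\Delta y_u/30$; apply rule 3 and average over $u$. For the second, the bit on an arc from $u$ to $w$ is at most $y_uy_w$; apply rule 3 and average over arcs. For the third, use rule 2 with $J_M/M+\lambda I-T\ge0$ and $y_u^2=y_u$. Adding the three functions gives

$$s^2-s/100\in\Sigma(\mathcal W). \tag{2.1}$$

*The walk.* Define

$$f_0(u)=1-y_u,\qquad f_{j+1}(u)=(1-y_u)(Tf_j)(u),\qquad N_j=\operatorname{av}(f_j^2),$$

and let $\Psi=N_\ell$. The function $f_j(u)$ is the average, over walks of $j$ steps from $u$, of the product of $1-y_w$ along the walk. So $f_j(u)\in V(\mathcal W)$ and $N_j\in\Sigma(\mathcal W)$ for $j\le\ell$. Clearly $\Psi(0)=1$.

For $f=f_j$ with $j<\ell$ we have $(1-y)f=f$, and therefore

$$\begin{aligned}
\operatorname{av}((Tf)^2)-N_{j+1}&=\operatorname{av}((y\cdot Tf)^2),\\
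\operatorname{av}(f)^2+\lambda^2N_j-\operatorname{av}((Tf)^2)&=\tfrac1M f^T(J_M/M+\lambda^2I-T^2)f,\\
(1-s)N_j-\operatorname{av}(f)^2&=\tfrac1{2M^2}\sum_{u,w}\big((1-y_w)f(u)-(1-y_u)f(w)\big)^2.
\end{aligned}$$

Each right-hand side lies in $\Sigma(2\mathcal W)$, and hence so does their sum

$$R_j=(1-s+\lambda^2)N_j-N_{j+1}.$$

The first identity and $I-T^2\ge0$ also show that $N_j-N_{j+1}\in\Sigma(2\mathcal W)$. Since $1-N_0=s$, it follows that $1-\Psi\in\Sigma(2\mathcal W)$.

We cannot divide (2.1) by $s$ within the cone, so we carry $s$ along as a weight:

$$\theta\,sN_j-sN_{j+1}=sR_j+(s^2-s/100)N_j\in\Sigma(3\mathcal W).$$

This recurrence has constant coefficients, so iterating it requires no further characters. As $1-sN_0=(s-\frac12)^2+\frac34$, we obtain $\theta^\ell-s\Psi\in\Sigma(3\mathcal W)$.

Finally, if the arc carrying $b_a$ leaves $u$, then $Ms-b_a=(y_u-b_a)+\sum_{w\ne u}y_w$ lies in $\Sigma(\mathcal W)$. Thus

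$$\epsilon-b_a\Psi=(\epsilon-M\theta^\ell)+M(\theta^\ell-s\Psi)+(Ms-b_a)\Psi\in\Sigma(3\mathcal W).\qquad∎$$

Now fix a circuit and regard $b\in\mathbb F_2^t$ as a proposed list of gate values. Let $d_i(b)$ be the indicator of $b_i\ne b_i^*$. Let $\phi_i(b)$ be the indicator that $b$ violates the equation defining gate $i$. The $\phi_i$ can be written down without evaluating the circuit.

If gate $i$ has inputs $i'$ and $i''$ then

$$d_i\le d_{i'}+d_{i''}+\phi_i. \tag{2.2}$$

For a constant gate the same holds with $d_{i'}$ and $d_{i''}$ read as 0. Repeated substitution in (2.2) bounds $d_t$ by a combination of the $\phi_i$ whose coefficients may be exponentially large. The next theorem certifies a bound in which they all equal 1.

**Theorem 2.2** *Given $t$ and $\epsilon$, one can construct in NC a set $\mathcal F$ of size polynomial in $t/\epsilon$, containing every vector with at most three nonzero components, such that for every circuit with $t$ gates*

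$$\epsilon+\sum_{i=1}^t\phi_i-d_t\in\Sigma(\mathcal F). \tag{2.3}$$

**Proof.** Apply Lemma 2.1 with $\epsilon'=\epsilon/(2t+1)$. Let $\pi_i$ set all components after the $i$th to zero, and let $\mathcal B$ be the set of vectors with at most three nonzero components. Put

$$\mathcal F=\mathcal B+\bigcup_{i=0}^t\pi_i\mathcal G,\qquad \Psi_i(b)=\Psi(\pi_i(b+b^*)).$$

The set $\mathcal F$ does not depend on $b^*$. Since $\chi_\alpha(\pi_ib)=\chi_{\pi_i\alpha}(b)$, rule 4 shows that $\Psi_i$, $1-\Psi_i$ and $\epsilon'-d_a\Psi_i$, for $a\le i$, lie in $\Sigma(\pi_i\mathcal G)$.

We have $\Psi_0=1$, and $\Psi_i=\Psi_{i-1}$ wherever $d_i=0$. Consequently

$$\begin{aligned}
2\epsilon'+\phi_i-\Psi_{i-1}+\Psi_i={}&(\epsilon'-d_{i'}\Psi_{i-1})+(\epsilon'-d_{i''}\Psi_{i-1})+\phi_i(1-\Psi_{i-1})\\
&+(d_{i'}+d_{i''}+\phi_i-d_i)\Psi_{i-1}+d_i\Psi_i .
\end{aligned}$$

Also

$$\epsilon'+1-\Psi_t-d_t=(\epsilon'-d_t\Psi_t)+(1-d_t)(1-\Psi_t).$$

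Every term on the two right-hand sides lies in $\Sigma(\mathcal F)$, by (2.2) and rules 1 and 3. Summing the first identity over $i$ and adding the second gives (2.3). ∎

### 2.2 Linear Relations Among Unit Vectors

We next express Theorem 2.2 using only linear relations and unit lengths. Auxiliary unit vectors have been used to encode exact semidefinite feasibility problems, for example in [4]. We need a version that allows for errors.

**Theorem 2.3** *Fix $\rho$, the reciprocal of a positive integer. From a circuit one can construct in NC an integer matrix $B$, with $k$ columns and bounded elements, and a number $\tau\in(0,\rho]$, with the following properties. The dimensions of $B$ and the integer $1/\tau$ are polynomial in $t$.*

(i) *$Bz=0$ for some $z\in\{\pm1\}^k$ with $z_1=1$ and $z_2=\zeta$.*

(ii) *If the Gram matrix $Y$ of vectors $v_1,\dots,v_k$ satisfies $|y_{ii}-1|\le\tau$ for all $i$ and $\langle B^TB,Y\rangle\le\tau^2$, then $|v_1-\zeta v_2|\le\rho$.*

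**Proof.** Take $\mathcal F$ from Theorem 2.2 with $\epsilon=\rho^2/16$, and let

$$\tau=\frac{\rho^2}{136\,|\mathcal F|\,(t+1)}.$$

For $f\in V(\mathcal F)$, let $\hat f$ be its vector of coefficients in the characters.

The matrix $B$ has a column for each $\alpha\in\mathcal F$. The first two correspond to $\alpha=0$ and $\alpha=e_t$. It has two more columns for each quadruple in $\mathcal F$ with $\alpha+\beta=\alpha'+\beta'$. We denote the vectors attached to these columns by $v_\alpha$ and $w_\pm$, and describe each row by the linear combination that it forms. The rows are

$$8\sum_\alpha\hat\phi_i(\alpha)v_\alpha\quad(i=1\colon t),\qquad\qquad 2w_\pm-\big(v_\alpha+v_\beta\pm(v_{\alpha'}-v_{\beta'})\big). \tag{2.4}$$

The coefficients are integers because $\phi_i$ is an indicator depending on at most three bits. The sum of the squared lengths of the vectors (2.4) is $\langle B^TB,Y\rangle$.

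For (i), take $z_\alpha=\chi_\alpha(b^*)$. The first $t$ rows vanish since $\phi_i(b^*)=0$. In a quadruple, $z_\alpha=z_\beta$ if and only if $z_{\alpha'}=z_{\beta'}$. So both numbers $z_\alpha+z_\beta\pm(z_{\alpha'}-z_{\beta'})$ have modulus 2, and halving them gives the remaining components of $z$.

For (ii), each vector in (2.4) has length at most $\tau\le1$. Hence both numbers $|v_\alpha+v_\beta\pm(v_{\alpha'}-v_{\beta'})|^2$ are within $4\tau+4\sqrt2\tau+\tau^2\le11\tau$ of 4. By the parallelogram law their sum is

$$2\big(|v_\alpha|^2+|v_\beta|^2+|v_{\alpha'}|^2+|v_{\beta'}|^2\big)+4(y_{\alpha\beta}-y_{\alpha'\beta'}).$$

It follows that

$$|y_{\alpha\beta}-y_{\alpha'\beta'}|\le8\tau\qquad\text{whenever }\alpha+\beta=\alpha'+\beta'. \tag{2.5}$$

Since indicators equal their squares, (2.3) can be written $\epsilon+\sum_i\phi_i^2=d_t^2+\sum_jp_j^2$ with $p_j\in V(\mathcal F)$. Consider the matrix, indexed by $\mathcal F$,

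$$R=\epsilon\,e_1e_1^T+\sum_i\hat\phi_i\hat\phi_i^T-\hat d_t\hat d_t^T-\sum_j\hat p_j\hat p_j^T.$$

Comparing coefficients of characters shows that its elements sum to zero over every set of pairs $(\alpha,\beta)$ with a given value of $\alpha+\beta$. By Parseval's identity, $\|\hat f\|_1^2$ is at most $|\mathcal F|$ times the mean of $f^2$. Hence $\sum|r_{\alpha\beta}|\le2|\mathcal F|(t+1)$.

Let $Y_{\mathcal F}$ be the block of $Y$ indexed by $\mathcal F$. By (2.5), $|\langle R,Y_{\mathcal F}\rangle|\le16\tau|\mathcal F|(t+1)$. Now $d_t=(1-\zeta\chi_{e_t})/2$ and $\hat p_j^TY_{\mathcal F}\hat p_j\ge0$, so

$$\tfrac14|v_1-\zeta v_2|^2=\hat d_t^TY_{\mathcal F}\hat d_t\le2\epsilon+\tau^2+16\tau|\mathcal F|(t+1)\le\rho^2/4.\qquad∎$$

### 2.3 Matrices with One Negative Eigenvalue

Theorem 2.3 concerns a linear objective, whereas (1.1) is quadratic and the elements of $A$ are bounded. We arrange that a component of rank 2 takes up all but a small fraction $\eta$ of the diagonal of $X$. On what remains, the linear part of the objective is of order $\eta$ and the quadratic part is of order $\eta^2$. A few extra rows then read out the answer at full size.

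Fix $\rho\le\min(\delta,1/13)$ with $1/\rho$ an integer, and take $B$, $k$, $\tau$ and $z$ from Theorem 2.3. Put

$$Q=\frac{B^TB}{2\|B\|_F^2},\qquad \sigma=\frac{\tau^2}{2\|B\|_F^2}.$$

Then $0\le Q\le I/2$, $Qz=0$ and $\sigma\le\tau\le\rho$. The hypotheses of Theorem 2.3(ii) are implied by

$$|y_{ii}-1|\le\sigma\quad(i=1\colon k),\qquad\langle Q,Y\rangle\le\sigma. \tag{2.6}$$

Define, in this order,

$$\kappa=2\rho^2,\qquad r=(4k/\sigma)^2,\qquad \eta=\Big(\frac{\rho^3\sigma}{20k^2r}\Big)^2,\qquad m=\eta^{-2}(7rk)^{1/\rho},$$

and let $p=6m$ and $L=rp$. The numbers $r$, $1/\eta$ and $m$ are integers of size polynomial in $t$.

With $K_2=2I-J_2$ and $K_3=(3I-J_3)/2$, define four correlation matrices of order $L$:

$$\begin{aligned}
E_1&=K_3\otimes J_2\otimes J_r\otimes J_m,& E_2&=J_L,\\
E_3&=J_3\otimes K_2\otimes I_r\otimes J_m,& E_4&=K_3\otimes K_2\otimes I_r\otimes J_m.
\end{aligned}$$

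Their ranks are $2$, $1$, $r$ and $2r$. Since $K_jJ_j=0$, their ranges are mutually orthogonal. If $\Pi_j$ is the orthogonal projector onto the range of $E_j$, then $E_j=(L/\operatorname{rank}E_j)\Pi_j$. We put $\Pi_0=I-\Pi_1-\Pi_3$. Note that

$$E_3=\sum_{s=1}^rg_sg_s^T,\qquad g_s=\mathbf 1_3\otimes(1,-1)^T\otimes e_s\otimes\mathbf 1_m,\qquad|g_s|^2=p,$$

where $\mathbf 1_j$ is a vector of $j$ ones.

Let $\alpha=1-\eta+2\kappa/(rk)$ and $\beta=\alpha+\kappa-1$, so that $\rho^2\le\beta\le2\kappa$. Let $G$ have the $2r$ columns $g_s\otimes e_i$, for $s=1\colon r$ and $i=1,2$, beginning with the two for $s=1$. Here $e_i\in\mathbb R^k$. The required matrix is

$$A=\begin{bmatrix}I_{2r}&\rho G^T\\ \rho G&A'\end{bmatrix},\qquad A'=\alpha E_1\otimes J_k-\beta E_2\otimes J_k+\kappa C, \tag{2.7}$$

where $C$ is the correlation matrix

$$C=E_3\otimes(I-Q)+E_4\otimes\operatorname{diag}(q_{ii}).$$

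The matrix $A$ has order $n=2r+Lk$, its elements have $O(\log n)$ bits, and $a_{12}=0$. It does not involve $z$, and it can be formed in NC.

**Lemma 2.4** *The matrix $A$ in* (2.7) *is an approximate correlation matrix satisfying* (a)–(c) *of Theorem* 1.1.

**Proof.** The diagonal elements of $A'$ are $\alpha-\beta+\kappa=1$. The elements of $E_1\otimes J_k$ are $1$ and $-1/2$. In the first case the corresponding element of $A'$ is $1-\kappa+\kappa c_{ij}\in[1-2\kappa,1]$. In the second it is $-1/2+\kappa/2-3\beta/2+\kappa c_{ij}$, which is within $4\kappa\le\rho$ of $-1/2$. Thus $|a_{ij}|\le1$, and $A$ is elementwise within $\rho$ of the correlation matrix $\operatorname{diag}(I_{2r},E_1\otimes J_k)$. This proves (c).

Next, $\rho^2GG^T\le\rho^2E_3\otimes I\le\kappa C$. By taking a Schur complement we see that $A$ becomes positive semidefinite when the rank-1 term $-\beta E_2\otimes J_k$ is omitted. So $A$ has at most one negative eigenvalue. The vector of ones is an eigenvector of $A'$ with eigenvalue $-\beta Lk$, which proves (a).

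Finally, $\operatorname{rank}(A)\le4r+3+3rk\le7rk\le m^\rho\le n^\delta$, which proves (b). ∎

Let $X$ be the nearest correlation matrix to $A$, and write it as a Gram matrix of unit vectors. Let the last $Lk$ of these vectors be the columns of $U$, so that the trailing block of $X$ is $X'=U^TU$. Define

$$F=(1-\eta)E_1\otimes J_k,\qquad v_i=\frac{U(g_1\otimes e_i)}{p\sqrt\eta},\quad i=1\colon k.$$

**Lemma 2.5** *We have $\|X'-F\|_F^2\le2\eta^2k^2rp^2$, and the Gram matrix $Y$ of $v_1,\dots,v_k$ satisfies* (2.6).

**Proof.** Put $Z=F+\kappa pI-A'$. By the choice of $\alpha$,

$$Z=\kappa p\Big(\Pi_1\otimes(I-J_k/k)+\Pi_3\otimes Q+\Pi_0\otimes I-\tfrac12\Pi_4\otimes\operatorname{diag}(q_{ii})\Big)+\beta E_2\otimes J_k.$$

Since $\Pi_4\le\Pi_0$, we have

$$Z\ge\kappa p\big(\Pi_3\otimes Q+\tfrac12\Pi_0\otimes I\big)\ge0,\qquad ZF=0,\qquad Z(E_3\otimes zz^T)=0. \tag{2.8}$$

All correlation matrices $S$ of order $Lk$ have the same trace, so

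$$\|S-A'\|_F^2=\|S-F\|_F^2+2\langle Z,S\rangle+\text{constant}.$$

Compare $X$ with $\operatorname{diag}(I_{2r},S_0)$, where $S_0=F+\eta E_3\otimes zz^T$ is a correlation matrix. Optimality gives $\|X'-A'\|_F^2\le\|S_0-A'\|_F^2+2\rho^2\|G\|_F^2$. Using (2.8) and $p\ge\eta^{-2}$, we obtain

$$\|X'-F\|_F^2+2\langle Z,X'\rangle\le\eta^2k^2rp^2+4\rho^2rp\le2\eta^2k^2rp^2.$$

This proves the first assertion. With (2.8) it also gives

$$\langle\Pi_3\otimes Q,X'\rangle+\tfrac12\langle\Pi_0\otimes I,X'\rangle\le\eta^2k^2L/\kappa. \tag{2.9}$$

A permutation of the index $s=1\colon r$, applied in both blocks of (2.7), leaves $A$ unchanged. By uniqueness it leaves $X$ unchanged. Hence $(g_s\otimes e_i)^TX'(g_s\otimes e_j)$ is independent of $s$, and averaging over $s$ gives

$$y_{ij}=\langle\Pi_3\otimes e_ie_j^T,X'\rangle/(\eta L).$$

By (2.9), $\langle Q,Y\rangle\le\eta k^2/\kappa\le\sigma/4$.

Since $X'$ has unit diagonal,

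$$L=\langle\Pi_1\otimes e_ie_i^T,X'\rangle+\eta Ly_{ii}+\langle\Pi_0\otimes e_ie_i^T,X'\rangle.$$

As $\Pi_1$ has rank 2, the first term differs from $\langle\Pi_1\otimes e_ie_i^T,F\rangle=(1-\eta)L$ by at most $\sqrt2\|X'-F\|_F\le2\eta kL/\sqrt r$. The last term lies between 0 and $2\eta^2k^2L/\kappa$, by (2.9). Therefore

$$|y_{ii}-1|\le2k/\sqrt r+2\eta k^2/\kappa\le\sigma.\qquad∎$$

**Proof of Theorem 1.1.** Only (d) remains. By Lemma 2.5 and Theorem 2.3, $|v_1-\zeta v_2|\le\rho$. Let $w_1$ and $w_2$ be the first two unit vectors in the Gram representation of $X$. We show that $w_i$ is close to $v_i$.

Fix $i\in\{1,2\}$ and put $g=g_1\otimes e_i$ and $\widetilde w=v_i/|v_i|$. Then $Ug=|Ug|\,\widetilde w$ and $|Ug|\ge p\sqrt\eta/2$. The terms of $\|A-X\|_F^2$ that depend on $w_i$ add up to twice

$$|U^Tw_i-\rho g|^2+\sum_{w}(w^Tw_i)^2,$$

where $w$ runs over the other $2r-1$ vectors of the leading block. Replacing $w_i$ by $\widetilde w$ cannot decrease this quantity. Expanding the squares, we find

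$$\rho\,|Ug|\,|w_i-\widetilde w|^2=2\rho\,(\widetilde w-w_i)^TUg\le|U^T\widetilde w|^2+2r.$$

Since $Fg=0$, Lemma 2.5 gives

$$|U^T\widetilde w|^2=\frac{|(X'-F)g|^2}{|Ug|^2}\le8\eta k^2rp.$$

Also $2r\le2\eta k^2rp$. Hence $|w_i-\widetilde w|^2\le20k^2r\sqrt\eta/\rho\le\rho^2$. Moreover $|\widetilde w-v_i|\le\sigma\le\rho$, so $|w_i-v_i|\le2\rho$.

It follows that $|w_1-\zeta w_2|\le5\rho$, and so

$$|x_{12}-\zeta|=\tfrac12|w_1-\zeta w_2|^2\le13\rho^2\le\delta.$$

For the last assertion of the theorem, decrease $\delta$ until its sum with the permitted error is less than 1. The sign of the computed element is then $\zeta$. ∎

The opposite spectral case considered in [13], that of few nonpositive eigenvalues, is equally hard. Replace $A$ by $(1-\mu)A+\mu I$ with $\mu=\delta/n$. The negative eigenvalue of $A$ is at most $-\beta Lk\le-1$, so the new matrix has one negative and $n-1$ positive eigenvalues. Because projection is nonexpansive, $x_{12}$ changes by at most $\mu\|A-I\|_F\le\delta$.

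## 3 Computation

### 3.1 Projections

Products, inverses and characteristic polynomials of rational matrices can be computed in NC [6]. So can the roots of a real-rooted polynomial, to polynomially many bits [3]. The same is therefore true of the eigenvalues and spectral projectors of a symmetric matrix. In particular, Higham's formula [13, Thm. 3.2] for the projection onto the positive semidefinite cone in the norm $\|W^{1/2}AW^{1/2}\|_F$ can be evaluated in NC.

For the elementwise weighted norm $\|A\|_H=\|H\circ A\|_F$ there is no formula with this property unless P = NC, even when the weights take only two values.

**Corollary 3.1** *Let $h_{ii}=n^2$ and $h_{ij}=1$ for $i\ne j$. Given an approximate correlation matrix $A$, it is P-hard to compute, with absolute error $1/2$, the $(1,2)$ element of the positive semidefinite matrix nearest to $A$ in the $H$-norm.*

**Proof.** Let $X$ solve (1.1). By [13, Thm. 2.4], $X-A=Z+\operatorname{diag}(\theta_i)$ for some $Z\ge0$ with $ZX=0$. Thus $\theta_i=((X-A)X)_{ii}$, and so $|\theta_i|\le2n$.

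For $Y\ge0$, let $d_i=y_{ii}-1$. Then

$$\begin{aligned}
\|Y-A\|_H^2&=\gamma(A)^2+\|Y-X\|_F^2+2\langle Z,Y\rangle+2\theta^Td+(n^4-1)|d|^2\\
&\ge\gamma(A)^2+\|Y-X\|_F^2-|\theta|^2/(n^4-1).
\end{aligned}$$

Since $\|X-A\|_H=\gamma(A)$, the minimizing $Y$ satisfies $\|Y-X\|_F^2\le8/n$. Now use the matrices (2.7) with $\delta=1/4$, for which $n>128$. ∎

The distance in (1.1) is also hard to compute.

**Corollary 3.2** *If $\gamma(A)^2$ can be computed in NC with absolute error 1 for all approximate correlation matrices $A$, then* P = NC.

**Proof.** For every symmetric $E$,

$$0\le\gamma(A+E)^2-\gamma(A)^2-2\langle A-X,E\rangle\le\|E\|_F^2.$$

The upper bound follows by using $X$ as an approximation to $A+E$. The lower bound follows from $\langle A-X,Y-X\rangle\le0$, which holds for all correlation matrices $Y$.

Take $A$ from Theorem 1.1 with $\delta=1/4$, and let $E=e_1e_2^T+e_2e_1^T$. Since $a_{12}=0$, both $A\pm E$ are approximate correlation matrices, and $\gamma(A-E)^2-\gamma(A+E)^2$ is within 2 of $8x_{12}$. This difference has sign $\zeta$ and modulus at least 4. ∎

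### 3.2 Iterative Methods

By a *round* we mean one application of a fixed NC function to a state of polynomially many bits. A round may contain a fixed number of matrix products, linear solves and spectral decompositions, carried out to polynomially many bits on matrices of polynomial order. In this sense a step of alternating projections, with or without Anderson acceleration, is a round. So is a Newton or interior-point step in which the linear system is solved directly.

**Corollary 3.3** *Fix $\delta\in(0,1)$. Suppose that a method computes $x_{12}$ with absolute error $1/2$ in at most $R(n)$ rounds, for all approximate correlation matrices with elements of $O(\log n)$ bits that satisfy* (a)–(c) *of Theorem* 1.1. *If $R(n)=(\log n)^{O(1)}$ then* P = NC. *If $R(n)=n^{o(1)}$ then every problem in* P *can be solved, on inputs of length $N$, in parallel time $N^{o(1)}$ with polynomially many processors.*

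**Proof.** Reduce the problem to the evaluation of a circuit, form the matrix of Theorem 1.1, and run the method. Here $n=N^{O(1)}$, and the reduction and each round take parallel time $(\log N)^{O(1)}$. ∎

This is consistent with the quadratic convergence proved in [22]. That result describes the iterates once they are close to the solution, and does not bound the number of steps needed to get there.

### 3.3 Semidefinite Programming

The Goemans–Williamson bound [9] on the maximum cut of a graph $\Gamma$ is

$$\operatorname{sdp}(\Gamma)=\max\Big\{\sum_{uv\text{ an edge}}\tfrac12(1-x_{uv}) : X\text{ is a correlation matrix}\Big\}.$$

Algorithms for positive semidefinite programs [2], [16] approximate it with relative error $\epsilon$ in parallel time polynomial in $1/\epsilon$ and $\log N$, where $N$ is the number of vertices.

**Theorem 3.4** *For each fixed $\delta\in(0,1)$ it is P-hard to compute $\operatorname{sdp}(\Gamma)$ with absolute error $N^{1-\delta}$ for simple unweighted graphs $\Gamma$.*

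**Proof.** Apply Theorem 2.3 with $\rho=1/2$, append the row $(e_1+e_2)^T$ to $B$, and let $C=B^TB$ for the enlarged matrix. If $\zeta=-1$ then $Cz=0$. If $\zeta=1$ then $\langle C,Y\rangle>\tau^2$ for every correlation matrix $Y$, since otherwise two unit vectors would satisfy both $|v_1-v_2|\le1/2$ and $|v_1+v_2|\le1/2$.

Let $q=\max_i\sum_j|c_{ij}|$ and let $m\ge q$ be an integer. The graph has $2k$ classes $V_i^\pm$ of $m$ vertices each. Join $V_i^+$ completely to $V_i^-$. For $i<j$ with $c_{ij}\ne0$, join $V_i^+$ to $V_j^{\operatorname{sign}c_{ij}}$ by $|c_{ij}|$ disjoint perfect matchings, given by cyclic shifts.

For unit vectors $x_u$ attached to the vertices, let $\mathcal E=\sum_{uv}x_u^Tx_v$, summed over the edges. Then $2\operatorname{sdp}(\Gamma)$ is the number of edges minus $\min\mathcal E$. Put

$$\mathcal E_0=-km^2-\tfrac m2\operatorname{trace}(C).$$

If $\zeta=-1$, assigning $\pm z_i$ to the vertices of $V_i^\pm$ gives $\mathcal E=\mathcal E_0$.

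Suppose that $\zeta=1$, and take any unit vectors $x_u$. Let $\rho_i^2$ be the mean of $|x_u+x_v|^2$ over $u\in V_i^+$ and $v\in V_i^-$. The edges between these two classes contribute $m^2(\rho_i^2/2-1)$ to $\mathcal E$. For some $v\in V_i^-$, the unit vector $w_i=-x_v$ has mean distance at most $\rho_i$ from the vectors of $V_i^+$. By the triangle inequality, $-w_i$ has mean distance at most $2\rho_i$ from those of $V_i^-$.

Replacing the vectors of every class $V_i^\pm$ by $\pm w_i$ therefore changes the contribution of the matchings by at most $2mq\sum_i\rho_i$. With $Y$ the Gram matrix of the $w_i$, we obtain

$$\mathcal E\ge\mathcal E_0+\tfrac m2\langle C,Y\rangle+\sum_i\big(\tfrac12m^2\rho_i^2-2mq\rho_i\big)\ge\mathcal E_0+\tfrac12m\tau^2-2kq^2.$$

The two cases are thus separated by a known interval of values of $\operatorname{sdp}(\Gamma)$, of length $m\tau^2/4-kq^2$. Since $N=2km$, this length exceeds $2N^{1-\delta}$ for a suitable $m$ polynomial in $t$. ∎

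Taking $\epsilon=N^{-2}$ shows that the dependence of the parallel time on $1/\epsilon$ cannot be reduced to a power of $\log(1/\epsilon)$ unless P = NC, even over this limited range of accuracies. Nor can it be reduced to $\epsilon^{-o(1)}$ unless all of P admits subpolynomial parallel time.

## 4 Concluding Remarks

The nearest positive semidefinite matrix is given by one spectral decomposition. Adding the requirement of a unit diagonal produces a problem that can carry out any polynomial time computation, even when only one eigenvalue of the data is negative. Subject to P $\ne$ NC, this confirms in a precise sense the suspicion in [13] that there is no explicit solution. It also accounts for the difference noted there between the two weighted projections.

The results have two limitations. First, the lower bounds on the number of rounds are conditional, as is usual with completeness results, although the reductions themselves are unconditional. Second, the degree of the polynomial in Lemma 2.1 is very large. The hard matrices are far too big for numerical experiments, and they say nothing against the good behaviour of Newton's method on data met in practice.

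It would be interesting to find an economical reduction, which could identify the power of $n$ that governs the worst-case number of rounds. It would also be useful to have conditions on $A$, beyond those of Theorem 1.1, under which few rounds are guaranteed to suffice.
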